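# A topological lower bound on neural complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The activity of a network depends on how its links are arranged, and the neural complexity $C$ of Tononi, Sporns and Edelman is a standard way to quantify this dependence. We ask how small $C$ can be when the numbers of nodes and links are fixed. We treat undirected, unweighted graphs with $n$ nodes and integer mean degree $d\ge3$, carrying a linear Gaussian dynamics with uniform positive coupling, in discrete or continuous time. At every stable coupling, $C/[n(n+1)]$ exceeds a constant computed on the infinite $d$-regular tree. Large random regular graphs approach this constant. The excess is bounded below by explicit multiples of the degree variance and of the numbers of short cycles, with coefficients that are exact at weak coupling.

## I. INTRODUCTION

A recurring aim in the study of networks is to separate the effect of the arrangement of the links from the effect of their number. Rewiring models such as that of Watts and Strogatz [1] are built for this purpose. For brain networks, a quantity often followed along such rearrangements is the neural complexity [2], an average over all scales of the information shared between a subsystem and the rest.

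Attention has gone mostly to large values of this measure. Highly complex graphs have been sought with evolutionary algorithms [3], and Buzzi and Zambotti studied the maximum over discrete probability laws [4]. Over arbitrary laws the minimum is trivial, since independent units have zero complexity. It is no longer trivial when a given number of links has to be placed somewhere.

De Lucia, Bottaccio, Montuori and Pietronero [5] proposed to distinguish graphs with the same numbers of nodes and links through an expansion in closed walks. They found the second moment of the degrees among the first terms that depend on the topology. Barnett, Buckley and Bullock [6] pointed out that Ref. [5] evaluates each subsystem in isolation. They expanded the original measure, to third order for a continuous-time dynamics. Expansions to all orders, in walks on the correlation matrix, have appeared more recently [7,8].

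These works suggest a question that, to our knowledge, has not been raised: *which arrangement of a given number of links is the least complex?* We answer it for large undirected graphs of integer mean degree $d\ge3$, for the dynamics of both Ref. [5] and Ref. [6], at every stable positive coupling. The least complex networks are the regular, locally tree-like ones.

The closest mathematical results are the Moore bound for irregular graphs [9] and the lower bounds of Hoory and Rahman for closed walks on covering trees [10,11]. We borrow their use of the non-backtracking random walk. The regular tree is also extremal in several other counting problems on regular graphs [12].

The new difficulty is that complexity weights a walk by the number of distinct nodes it visits, so counting walks is not enough. Nor can one compare subtrees shape by shape, as can be done when the degree is large relative to the subtree [13]. For example, a graph whose links all join degree 2 to degree 6 has mean degree 3, but it has no two adjacent branching nodes. We handle this with a coupling that controls how many distinct nodes a walk can lose.

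## II. DYNAMICS, COMPLEXITY AND CLOSED WALKS

Let $G$ be a simple undirected graph with $n$ nodes, $m$ links, degrees $q_v$ and adjacency matrix $A$. Let $\lambda$ be the largest eigenvalue of $A$. Throughout, the mean degree $d=2m/n$ is an integer with $d\ge 3$. We write $N_l$ for the number of cycles of length $l$, and
$$V=\sum_v(q_v-d)^2 .$$

We consider the discrete-time model of Ref. [5] and the Ornstein–Uhlenbeck model of Ref. [6]:
$$\text{(D)}\quad \mathbf X(t+1)=\gamma A\mathbf X(t)+\boldsymbol\xi(t),\qquad\qquad \text{(O)}\quad \dot{\mathbf X}=-(I-\gamma A)\mathbf X+\boldsymbol\xi .$$
Here $\boldsymbol\xi$ is standard Gaussian white noise and $\gamma>0$. We assume stability, $\gamma\lambda<1$. The choice $\gamma=1/n$ of Ref. [5] is stable for every graph. Since $\lambda\ge d$, stability implies
$$z:=\gamma^2<1/d^2 .$$
The stationary covariance is proportional to $(I-M)^{-1}$, where $M=\gamma^2A^2$ in model D and $M=\gamma A$ in model O.

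We use the original definition of complexity [2],
$$C=\sum_{s=1}^{n-1}\Big[\langle H(\mathbf X_S)\rangle_{|S|=s}-\frac sn H(\mathbf X)\Big],$$
where $H(\mathbf X_S)$ is the entropy of the stationary *marginal* on the set of nodes $S$. Jacobi's identity for complementary minors turns this into
$$C=\frac12\sum_{s=0}^{n}\Big[\langle\ln\det(I-M_S)\rangle_{|S|=s}-\frac sn\ln\det(I-M)\Big],$$
where $M_S$ is the principal submatrix on $S$.

We now expand $-\ln\det(I-M_S)=\sum_{\ell\ge1}\operatorname{tr}(M_S^\ell)/\ell$ in closed walks. Call a time *counted* if it is even in model D; in model O every time is counted. A closed walk $\omega$ has a specified starting node and a positive length $|\omega|$, which must be even in model D. Let $\ell(\omega)$ be the number of counted times in $\{1,\dots,|\omega|\}$. Let the *range* $R(\omega)$ be the number of distinct nodes occupied at counted times.

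A uniformly chosen set of size $s$ contains $R$ given nodes with probability $\binom sR/\binom nR$. These probabilities sum over $s$ to $(n+1)/(R+1)$. Hence
$$C=\frac{n+1}{4}F,\qquad F=\sum_\omega\frac{\gamma^{|\omega|}}{\ell(\omega)}\,g(R(\omega)),\qquad g(R)=\frac{R-1}{R+1}.\tag{1}$$
The same weight $g$ appears in Ref. [8]. Because we expand the inverse covariance, all terms of (1) are nonnegative and the series converges at every stable coupling.

Let $T_d$ be the infinite $d$-regular tree with a fixed root. Let $Z_k^*$ be the sum of $g(R)$ over its closed walks of length $2k$ from the root. Our reference value is
$$c_d(\gamma)=\frac\sigma4\sum_{k\ge1}\frac{z^k}{k}Z_k^*,\qquad \sigma=1\ \text{ (D)},\quad \sigma=\tfrac12\ \text{ (O)}.\tag{2}$$
We compare $G$ with $T_d$ in two steps, first removing the cycles and then equalizing the degrees.

## III. THE EFFECT OF THE CYCLES

Let $T_v$ be the universal covering tree of $G$ rooted at $v$. Its vertices are the non-backtracking walks from $v$, and every walk from $v$ in $G$ lifts uniquely to a walk from its root. Let $Z_k$ be the sum of $g(R)$ over all $v$ and all closed walks of length $2k$ from the root of $T_v$. Set
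$$\tilde F=\sigma\sum_{k\ge1}\frac{z^k}{k}Z_k .$$
Passing to the cover removes closed walks, but it can increase the range of those that remain. The sign of $F-\tilde F$ is therefore not evident from (1).

Let $j(\omega)$ be the number of positive counted times at which $\omega$ is at its starting point. The sum of $1/j$ over the $\ell(\omega)$ cyclic shifts of $\omega$ by counted times equals $R(\omega)$. This gives the familiar rerooting identity for loop measures [14]: for any $f\ge0$,
$$\sum_\omega\frac{\gamma^{|\omega|}}{\ell}f(R)=\sum_\omega\frac{\gamma^{|\omega|}}{j}\frac{f(R)}{R}.\tag{3}$$
It also holds for the covers, summed over $v$, because a cyclic shift preserves both the closure of the lift and its range. Taking $G$ regular shows that it holds on $T_d$.

Put $\psi(R)=g(R)/R$ for $R\ge2$. Then $\psi(2)=\psi(3)=1/6$, and $\psi$ is strictly decreasing from $R=3$ on. Walks with $R=1$ occur only in model D, and they are the same in $G$ and in its covers. They cancel in $F-\tilde F$ whatever weight they receive. We may thus set $\psi(1)=1/6$, which makes $\psi$ nonincreasing.

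Take a closed walk $\eta$ from the root of $T_v$. Its projection to $G$ returns to $v$ at counted times at least $j(\eta)$ times. Cut the projection at return number $j(\eta)$. This gives a closed walk $\omega$ with $j(\omega)=j(\eta)$, followed by a possibly empty closed walk, which we call the remainder. If $\tilde R(\omega)$ denotes the range of the lift of $\omega$, then
$$R(\eta)\ge\tilde R(\omega)\ge R(\omega).$$

For fixed $\omega$, let $\theta(\omega)$ be the sum of $\gamma^{\rm length}$ over all possible remainders. No remainder is an initial segment of another, since $\eta$ stops exactly at its $j(\omega)$-th return to the root.

Let $h$ be the Perron vector of the component of $v$, with eigenvalue $\lambda'\le\lambda$. The Markov chain with transition probabilities $A_{uw}h_w/(\lambda'h_u)$ follows a given closed walk of length $r$ with probability $\lambda'^{-r}$. The remainders describe disjoint events for this chain, so $\theta(\omega)\le1$. If the lift of $\omega$ is not closed, every remainder has length at least 2, and then $\theta(\omega)\le\gamma^2\lambda^2$.

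Applying (3) to $F$ and to $\tilde F$, we obtain
$$F-\tilde F\ \ge\ \sum_\omega\frac{\gamma^{|\omega|}}{j(\omega)}\Big[\psi(R(\omega))-\theta(\omega)\,\psi(\tilde R(\omega))\Big],$$
and every term is nonnegative. Keeping only the eight walks around each square and, in model O, the six around each triangle gives
$$F-\tilde F\ \ge\ (1-\gamma^2\lambda^2)\times\begin{cases}\frac43\gamma^4N_4&\text{(D)},\\[2pt] \gamma^3N_3+\frac65\gamma^4N_4&\text{(O)}.\end{cases}\tag{4}$$

We may instead keep the $2l$ walks that go twice around a cycle of length $l$. They have $j\le2$, $R\le l$ and $\tilde R\ge l+1$. Thus, in both models and for each $l\ge3$,
$$F-\tilde F\ \ge\ l\,\gamma^{2l}\,[\psi(l)-\psi(l+1)]\,N_l .\tag{5}$$

## IV. THE EFFECT OF THE DEGREES

We now compare $Z_k$ with $nZ_k^*$. The term $k=2$ produces the degree variance. The term $k=3$ produces a further gain, which will outweigh any losses at all higher orders together.

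**Removing the leaves.** Delete nodes of degree 0 or 1, one at a time, until none is left. Since $m>n$, a nonempty graph $G'$ remains. Let it have $m'$ links and degrees $q'_v\ge2$, and define
$$\Delta=\sum_{v\in G'}(q'_v-d),\qquad U=\sum_{v\in G'}(d-q'_v)_+ .$$

The first sum starts at zero. Each deletion raises it by at least $d-2\ge1$ and removes at most one link. From the second sum, each deletion removes a term of size at least $d-1$ and adds at most 1. Therefore
$$\Delta\ge m-m',\qquad U\le\sum_{v\in G}(d-q_v)_+ .\tag{6}$$

A function $f$ that is convex on the integers satisfies
$$f(q)\ge f(d)+[f(d+1)-f(d)](q-d)+[f(d+1)-2f(d)+f(d-1)](d-q)_+ .\tag{7}$$
The function $u(q)=q\ln\frac{q-1}{d-1}$ has $u''(q)=(q-2)/(q-1)^2\ge0$ for $q\ge2$. It also has $u(d)=0$ and $u(d+1)\ge1$. Put
$$\Gamma=u(d+1)+u(d-1)>0 .$$
The function $q\ln(q/d)$ likewise vanishes at $d$ and is at least 1 at $d+1$. Its second derivative $1/q$ is larger than $u''$. So (7) gives
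$$\sum_v q'_v\ln\frac{q'_v-1}{d-1}\ge\Delta+\Gamma U,\qquad \sum_v q'_v\ln\frac{q'_v}{d}\ge\Delta+\Gamma U.\tag{8}$$

**Short walks.** On $G$, define
$$Q_2=\sum_vq_v(q_v-1),\qquad Q_3=\sum_vq_v(q_v-1)(q_v-2),\qquad P=\sum_{u,v}A_{uv}(q_u-1)(q_v-1).$$
A closed walk of length at most 6 in a tree traces one of four shapes. The table gives the number of copies of each shape in the cover, up to covering transformations, and the number of closed walks that trace one copy.

| shape | copies | walks of length 4 | walks of length 6 |
|---|---|---|---|
| one link | $m$ | 2 | 2 |
| path with two links | $Q_2/2$ | 4 | 12 |
| star with three links | $Q_3/6$ | 0 | 12 |
| path with three links | $P/2$ | 0 | 6 |

Half of these walks start in each class of the bipartition of the shape. It follows that
$$\begin{aligned}
&\text{(D)}\quad Z_1=0, && Z_2=\tfrac13Q_2, && Z_3=Q_2+\tfrac12Q_3+P,\\
&\text{(O)}\quad Z_1=\tfrac23m, && Z_2=\tfrac23m+Q_2, && Z_3=\tfrac23m+3Q_2+\tfrac65Q_3+\tfrac95P .
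\end{aligned}$$
In particular $Z_1=nZ_1^*$, and
$$Z_2-nZ_2^*=V/3\ \text{ (D)},\qquad Z_2-nZ_2^*=V\ \text{ (O)}.\tag{9}$$

By (6) and (7), $Q_2$ and $Q_3$ exceed their values for a regular graph by at least $2U$ and $6(d-1)U$. To bound $P$, restrict to $G'$ and apply $x\ge1+\ln x$ to $x=(q'_u-1)(q'_v-1)/(d-1)^2$. With (8) and (6), this gives
$$P\ge(d-1)^2(2m'+2\Delta+2\Gamma U)\ge(d-1)^2(nd+2\Gamma U).$$
Hence
$$Z_3\ge nZ_3^*+BU,\qquad B=\begin{cases}3d-1+2(d-1)^2\Gamma&\text{(D)},\\[2pt] 6+\frac{36}5(d-1)+\frac{18}5(d-1)^2\Gamma&\text{(O)}.\end{cases}\tag{10}$$

**Long walks.** A closed walk of length $2k$ from the root of a tree corresponds to a unique pair $(\tau,\phi)$. Here $\tau$ is a rooted plane tree with $k$ links, which records the successive distances from the root. The map $\phi$ sends root to root and children to children, and it need not be injective. The walk is the image of the contour of $\tau$.

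Fix $k\ge4$ and $\tau$. Let $Z_\tau$ and $Z_\tau^*$ be the corresponding parts of $Z_k$ and $Z_k^*$. Replacing $G$ by $G'$ can only lower $Z_\tau$, so we work in the covers of $G'$.

A vertex of such a cover has $b$ children, where $b=q'$ at the root and $b=q'-1$ elsewhere. The corresponding numbers in $T_d$ are $b^*=d$ and $b^*=d-1$. We construct two random walks together.

1. Give each non-root node of $\tau$ an independent uniform label in $\{1,\dots,b^*\}$, with $b^*$ taken at the depth of its parent. Read as choices of children, the labels define a uniformly random walk $\omega$ of type $\tau$ in $T_d$.
2. Choose $v\in G'$ with probability $\pi(v)=q'_v/2m'$. At each vertex of the cover rooted at $v$, independently choose a uniform matching of size $\min(b,b^*)$ between labels and children.
3. Build $\phi$ from the root downwards, with fresh randomness for each node of $\tau$. The rule uses the matching at the image of the node's parent.
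   - If $b\le b^*$, send the node to the child matched to its label. If the label is unmatched, send it to a uniform child.
   - If $b>b^*$, send the node to the matched child with probability $b^*/b$. Otherwise send it to a uniform unmatched child.

Given the matchings, each node is sent to a uniform child, independently of the other choices. Let $L$ be the sum of $\ln(b/b^*)$ over the $k-1$ links of $\tau$ other than the first, with $b$ evaluated at the image of the parent. The probability of a given $(v,\phi)$ is then $d\,e^{-L}/2m'$ times the probability of a given $\omega$. If $g'$ is the weight $g(R)$ of the walk $(\tau,\phi)$, we obtain
$$Z_\tau\ge\frac{2m'}{d}\sum_\omega\mathbb E\big[e^Lg'\,\big|\,\omega\big],\tag{11}$$
where $\omega$ runs over the walks of type $\tau$ in $T_d$.

Now condition on $\omega$ instead. The matchings at different depths are independent and symmetric among the children. So the image of any single branch of $\tau$ is still a non-backtracking random walk. Such a walk preserves the uniform law on directed links [9]. The image of each node therefore projects to $G'$ with law $\pi$, and (8) gives
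$$2m'\,\mathbb E[L\mid\omega]\ge(k-1)(\Delta+\Gamma U).\tag{12}$$

It remains to control the loss of range. Write $\rho=R(\omega)-1$ and $g=\rho/(\rho+2)$. If $\rho=0$, both weights vanish, so suppose that $\rho\ge1$.

For each of the $\rho$ counted non-root vertices of $\omega$, choose one node of $\tau$ that represents it. Let $K$ be the number of pairs of representatives that have the same image under $\phi$. By the Cauchy–Schwarz inequality, the representatives have at least $\rho^2/(\rho+2K)$ distinct images. Thus $g/g'\le1+4K/[\rho(\rho+2)]$. Using $e^x\ge1+x$ and $\ln(1+x)\le x$, we get
$$e^Lg'\ge g\,(1+L)-\frac{4K}{(\rho+2)^2}.\tag{13}$$

Only representatives of equal depth can collide. Let $p=p(\omega)\le\binom\rho2$ be the number of such pairs. For one such pair, consider the first level at which the labels along the two branches differ. A collision requires that the two parents at this level have the same image, and that the two distinct labels lead to the same child.

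The matching at that image is independent of all earlier steps. The second event therefore has conditional probability
$$\chi=\frac1b\Big(1-\frac{b(b-1)}{b^*(b^*-1)}\Big)\quad(b\le b^*),\qquad \chi=\frac{b-b^*}{b^2}\quad(b>b^*).$$
At a vertex of degree $q$, the product $q\chi$ takes the following values.

| | $2\le q<d$ | $q\ge d$ |
|---|---|---|
| root | $(d-q)\dfrac{d+q-1}{d(d-1)}$ | $(q-d)\dfrac1q$ |
| elsewhere | $(d-q)\dfrac{q(d+q-3)}{(q-1)(d-1)(d-2)}$ | $(q-d)\dfrac{q}{(q-1)^2}$ |

The entries on the left are at most $2(d-q)/(d-2)$; for the lower one this is equivalent to $(q-2)(q-d+1)\le0$. The entries on the right are at most $(q-d)(d+1)/d^2$. Average over $\pi$, and use $\sum_v(q'_v-d)_+=U+\Delta$ and $(d+1)/d^2\le4/9$. This gives
$$2m'\,\mathbb E[K\mid\omega]\le p\,\big(\kappa U+\tfrac49\Delta\big),\qquad \kappa=\frac2{d-2}+\frac{d+1}{d^2}.\tag{14}$$

Since $(\rho+2)^2\ge8\rho$ and $k\ge\max(4,\rho)$, we also have
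$$\frac{4p}{(\rho+2)^2}\le\frac{2\rho(\rho-1)}{(\rho+2)^2}\le\frac{\rho-1}4,\qquad (k-1)g\ge\frac23(\rho-1).\tag{15}$$

Insert (12)–(14) into (11). By (15), the coefficient of $\Delta$ in each summand is at least
$$(k-1)g-\tfrac19(\rho-1)\ge\tfrac56(k-1)g\ge2g .$$
Since $2m'+2\Delta\ge nd$ by (6), we conclude that
$$Z_\tau\ge nZ_\tau^*-\frac Ud\sum_\omega\delta(\omega),\qquad \delta=\frac{4\kappa p}{(\rho+2)^2}-\Gamma(k-1)g .\tag{16}$$
The graph now enters the error term only through $U$.

In model O we use (16) only when $\tau$ has height at least 2. The representatives then occupy at least two depths, so $p\le\binom{\rho-1}2$. Since $(\rho+2)^2\ge16(\rho-2)$, it follows that
$$\delta\le\big(\tfrac18\kappa-\tfrac23\Gamma\big)(\rho-1)\qquad\text{(O)}.\tag{17}$$
When $\tau$ has height 1, $Z_\tau$ is a nonnegative combination of the sums $\sum_vq_v(q_v-1)\cdots(q_v-r+1)$. Falling factorials are convex on the nonnegative integers, so $Z_\tau\ge nZ_\tau^*$ directly. For these walks we set $\delta=0$.

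**Summing the series.** We claim that, for $z\le d^{-2}$,
$$\frac1d\sum_{k\ge4}\frac{z^k}k\sum_{|\omega|=2k}\delta(\omega)\le\frac{z^3}3B .\tag{18}$$
Define, on $T_d$,
$$\Omega=\sum_{k\ge4}\frac{d^{-2k}}k\sum_{|\omega|=2k}(R-2)_+ .$$
If $\delta\le\alpha(\rho-1)_+$ for some $\alpha\ge0$, then (18) follows from
$$3d^5\alpha\,\Omega\le B.\tag{19}$$

To evaluate $\Omega$, let $w_k$ be the number of closed walks of length $2k$ from the root of $T_d$. Their generating function $W=1+\sum_kw_kz^k$ is classical [15]. In the parametrization $z=x/[1+(d-1)x]^2$, with $0\le x<1/(d-1)$,
$$W=\frac{1+(d-1)x}{1-x},\qquad \Lambda:=\sum_k\frac{w_kz^k}k=(d-2)\ln(1-x)+2\ln[1+(d-1)x].$$
The second formula follows by integrating $(W-1)\,dz/z$. The point $z=d^{-2}$ corresponds to $x=a^2$, where $a=1/(d-1)$.

Walks with $j$ returns to the root have generating function $(1-1/W)^j$. Equation (3) with $f(R)=R$ therefore gives
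$$\sigma\sum_k\frac{z^k}k\sum_{|\omega|=2k}R=\ln W .$$

In model D there are $d^k$ walks of length $2k$ with $R=1$. Extending the sum in $\Omega$ to all $k$, we find
$$\Omega\le\ln W-2\Lambda+\ln(1+a)=\sum_{i\ge1}\frac{2i\,a^{2i+1}}{(i+1)(2i+1)}\le\frac1{3d(d-1)(d-2)} .$$
For $d=3$ the middle expression equals $\ln(256/243)<0.0522$.

In model O we have $\Omega\le2\ln W-2\Lambda$, which is less than $0.132$ for $d=4$. For $d=3$ we subtract the terms $k=2,3$, read from the table of short walks. This gives
$$\Omega=2\ln\tfrac{32}{27}-\tfrac2{27}-\tfrac{44}{729}<0.206 .$$

The remaining constants are as follows.

- For $d=3$, $\kappa=22/9$ and $\Gamma=\ln(81/64)>0.235$.
- For $d=4$, $\kappa=21/16$ and $\Gamma=\ln(8192/6561)>0.222$.
- For $d\ge5$, $d\kappa<4.54$. Also $u''$ is convex on $[4,\infty)$, so $d\Gamma\ge d\,u''(d)\ge15/16$.

We take $\alpha$ from (15) in model D and from (17) in model O. Condition (19) then holds in five of the six cases.

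| model | $d$ | $\alpha$ | upper bound on $3d^5\alpha\Omega$ | lower bound on $B$ |
|---|---|---|---|---|
| D | $\ge5$ | $\kappa/4$ | $2.4\,d$ | $3d-1$ |
| D | 4 | $\kappa/4$ | 14 | 14.9 |
| O | $\ge5$ | 0 | 0 | 6 |
| O | 4 | 0.017 | 7 | 27 |
| O | 3 | 0.149 | 22.4 | 23.7 |

The last case is model D with $d=3$. A vertex of $T_3$ at odd depth has only two children, so $k\ge3\rho/2$. In particular $k\ge5$ when $\rho=3$, and $(k-1)g\ge\rho-1$ in general. For $\rho=2$, $\rho=3$ and $\rho\ge4$ respectively, $\delta/(\rho-1)$ is thus at most
$$\tfrac{11}{18}-\tfrac32\Gamma,\qquad \tfrac{44}{75}-\tfrac65\Gamma,\qquad \tfrac{44}{81}-\Gamma .$$
All three are below $\alpha=0.31$, and $\delta\le0$ when $\rho\le1$.

Here we also keep the walks with $k=4$ and $\rho=1$, each of which has $\delta=-\Gamma$. There are six choices for the second counted vertex. On the two counted vertices, two steps are described by the matrix $\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$. The number of these walks is therefore $6\,[(4^4+2^4)/2-3^4]=330$.

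The left side of (18) is then at most
$$\frac{z^3}3\,(9z)\Big[729\cdot0.31\cdot0.0522-\frac{330\,\Gamma}{36}\Big]<9.65\,\frac{z^3}3,$$
while $B=8+8\Gamma>9.88$. This proves (18) in every case.

Combining (9), (10), (16) and (18), we obtain
$$\tilde F\ge4n\,c_d(\gamma)+\tfrac16\gamma^4V\quad\text{(D)},\qquad \tilde F\ge4n\,c_d(\gamma)+\tfrac14\gamma^4V\quad\text{(O)}.\tag{20}$$

## V. THE LEAST COMPLEX NETWORKS

Equations (1), (4) and (20) together give the main result.

**Theorem 1.** *Let $G$ be a simple undirected graph with $n$ nodes and integer mean degree $d\ge3$, and let $0<\gamma\lambda<1$. In model D,*
$$C\ \ge\ n(n+1)\,c_d(\gamma)+\frac{(n+1)\gamma^4}{24}\Big[V+8(1-\gamma^2\lambda^2)N_4\Big].$$
*In model O,*
$$C\ \ge\ n(n+1)\,c_d(\gamma)+\frac{n+1}4\Big[\frac{\gamma^4}4V+(1-\gamma^2\lambda^2)\Big(\gamma^3N_3+\frac65\gamma^4N_4\Big)\Big].$$

The series (2) for the tree value begins
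$$c_d=\frac{d(d-1)}{24}\big[\gamma^4+(3d-2)\gamma^6+\cdots\big]\ \text{ (D)},\qquad c_d=\frac d{24}\gamma^2+\frac{d(3d-2)}{48}\gamma^4+\cdots\ \text{ (O)}.$$

The only closed walks of length at most 4 with an open lift go around a triangle or a square. For a fixed graph, the two sides of each inequality therefore agree through order $\gamma^4$. In this sense the coefficients of $V$, $N_3$ and $N_4$ are exact.

The constant $c_d$ is also optimal, and the graphs that approach it can be described.

**Theorem 2.** *Fix either model, an integer $d\ge3$ and $0<\gamma<1/d$. Consider the graphs of mean degree $d$ with $\gamma\lambda<1$.*

*(a) The infimum of $C/[n(n+1)]$ over these graphs is $c_d(\gamma)$. No finite graph attains it. Uniformly random $d$-regular graphs approach it in probability as $n\to\infty$.*

*(b) If $C/[n(n+1)]\to c_d(\gamma)$ along a sequence of such graphs, then $V/n\to0$ and $N_l/n\to0$ for every $l\ge3$. The converse holds provided that $\limsup\gamma\lambda<1$.*

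*Proof.* By (5) and (20), the excess $F/n-4c_d$ is at least a positive constant times $V/n$. For each $l$ it is also at least a positive constant times $N_l/n$. These constants depend only on $\gamma$ and $l$. This proves the first assertion of (b). Since $m>n$, every graph considered contains a cycle, so the excess is never zero.

For the converse, note that all degrees are bounded, because $q_v\le\lambda^2<\gamma^{-2}$. At most $V$ nodes have degree different from $d$. The hypotheses thus imply that, for each $r$, all but $o(n)$ nodes have the same neighborhood of radius $r$ as the root of $T_d$.

Each order of $F/n$ in (1) then converges to the corresponding order of $4c_d$. There are at most $n\lambda^r$ closed walks of length $r$, so dominated convergence applies.

Finally, a random $d$-regular graph has $\lambda=d$, and its expected number of cycles of each fixed length stays bounded [16]. This gives (a). ∎

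## VI. DISCUSSION

Ref. [5] singled out the second moment of the degrees by truncating an expansion. For the original measure, and for integer mean degree $d\ge3$, Theorem 1 shows that this quantity has a meaning at every stable positive coupling. However the degrees are arranged, the neglected orders can never bring the complexity below the tree value plus the leading variance term.

The result also supplies a baseline for comparing networks. Watts–Strogatz rewiring preserves the mean degree, so for mean degree at least 4 the bound applies to every stable realization. The ring lattice lies above the minimum because of its short cycles, and a rewired graph because of its unequal degrees. A null model reaches the minimum only if it removes both. Adding a link can only increase (1), so the bound $C>n(n+1)c_d$ also holds for every stable graph of mean degree above $d$.

We have not determined the exact minimizer at a given finite $n$, nor the sharp bound when the mean degree equals 2 or is not an integer. For non-integer mean degree, nodes of different degrees must coexist, and the term $P$ shows that their arrangement already matters at order $\gamma^6$. Weighted and directed graphs also remain open.
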